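\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{^\textrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\|#1\|_m}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{The learning curve of linear ranking SVMs with noiseless
real-valued utility scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the test error of the hard margin
linear ranking support vector machine trained on $m$ standard Gaussian
examples with $n$ features, when the utility scores are an increasing
function of a linear form. The error is of order $(1-m/n)^{1/5}$ for
$m\le n-n^{7/17}$, of order $n^{-2/17}$ for $|m-n|\le n^{7/17}$, and of
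order $nm^{-1/2}(m-n)^{-3/2}$ for larger $m$. In the last range, margin
maximization is no better in order than the worst linear function that
ranks the training set correctly. In the first two ranges it pulls the
solution away from the target: although there is no noise, a suitable
regularization parameter lowers the error at $m=n$ from $n^{-2/17}$ to
$O(n^{-1/4}\log n)$.
\end{abstract}

\section{Introduction}

The ranking support vector machine (RankSVM) learns a scoring function
from the pairwise preferences induced by the utility scores of the
training examples \citep{herbrich,joachims02}. The cutting plane method of
\citet{joachims06} trains it efficiently when the scores take a small
number $r$ of values. \citet{airola} used order statistics trees to remove
the dependence on $r$, which made it practical to train on large sets in
which all scores are different.

Their main experiment has an unusual structure. The score of a Reuters
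document is its dot product with a target document, so the scores are
exactly linear in the features. There are about $n=50000$ features, and
the training set size $m$ grows from $1000$ to $512000$, passing through
$n$ on the way. The test error is reported only to confirm that different
solvers agree. This leaves open a natural question: what should the
learning curve of such an experiment look like? Regression on the exact
scores recovers the target at $m=n$, but RankSVM sees only their order.

Existing theory does not answer the question. The bounds for pairwise
ranking based on $U$-processes give rates no faster than $1/m$
\citep{clemencon,lei}. Learning curves of maximum margin classifiers on
Gaussian data are known when $m/n$ tends to a constant
\citep{opper,montanari}, and there the error has a positive limit. The
closest work that we know is that of \citet{nguyen}, who reconstruct a
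vector from the order of its linear measurements by linear programming,
quadratic programming and recursive projection. In simulations in fixed
dimension they observe a squared error of order $m^{-4}$. For least squares
regression with noise, it is well known that interpolation behaves badly
near $m=n$ and that regularization helps (see e.g.\ \citep{hastie}).

In this work we find the order of the error of the hard margin RankSVM on
Gaussian data for all training set sizes. The error falls from a constant
at $m=0.99n$ to $O(1/n)$ at $m=1.01n$, and then decays as $n/m^2$. The last
rate agrees with the observation of \citet{nguyen} and has a short proof.
Our main contribution is the transition, which has a plateau of width
$n^{7/17}$ and height $n^{-2/17}$. These exponents arise because the margin
is decided near the median score, where the examples lie closest together,
and RankSVM tilts away from the target in order to spread them apart. We
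also prove that regularization reduces this bias by a power of $n$.

Section~\ref{setting} describes the learning setting and
Section~\ref{tools} collects the known results that we use. The learning
curve is derived in Section~\ref{curve}, and regularization is studied in
Section~\ref{reg}. Section~\ref{conclusion} concludes.

\section{Learning setting}\label{setting}

The examples $\x_1,\ldots,\x_m$ are independent standard Gaussian vectors
in $\R^n$, and they form the columns of $X$. The utility score of $\x$ is
$y=\psi(\w_*\T\x)$, where $\w_*$ is a unit vector and $\psi$ is strictly
increasing. The scores are almost surely distinct, so there are
$N=\binom m2$ preferences. The difference of two independent examples is
rotation invariant, and hence the pairwise ranking error of $\w\ne0$ is
\[
\err(\w)=\Pr(\w\T\x>\w\T\x'\mid y<y')=\angle(\w,\w_*)/\pi .
\]

We index the training set so that $y_1<\cdots<y_m$. For a vector $p\in\R^m$
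of predicted scores, let
\[
R(p)=\frac1N\sum_{i<j}(1+p_i-p_j)_+,\qquad
\gap(p)=\min_{i<m}(p_{i+1}-p_i).
\]
RankSVM returns the minimizer $\w_\lambda$ of
$J(\w)=R(X\T\w)+\lambda\|\w\|^2$. We call $\w$ \emph{consistent} if
$\gap(X\T\w)>0$. The \emph{hard margin} solution $\hat\w$ minimizes
$\|\w\|^2$ subject to $\gap(X\T\w)\ge1$, so its direction maximizes
$\gap(X\T\w)/\|\w\|$. The Lagrange multipliers of this problem sum to
$2\|\hat\w\|^2$. Comparing optimality conditions therefore gives
$\w_\lambda=\hat\w$ whenever $0<\lambda\le1/(2N\|\hat\w\|^2)$.

Throughout, $n\to\infty$ and $m=m(n)\ge2$ is an arbitrary sequence. By
passing to subsequences we may treat different ranges of $m$ separately.
An event holds with high probability (w.h.p.) if its probability tends to
one. The letters $c$ and $C$ denote positive absolute constants that may
change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. For
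$v\in\R^m$ we write $\nm v=\|v\|/\sqrt m$.

\section{Gaussian methods for random linear constraints}\label{tools}

The Gaussian width of $T\subset\R^m$ is
$\omega(T)=\E\sup_{v\in T}\langle g,v\rangle$, where $g$ is standard
Gaussian. Gordon's comparison inequalities and Gaussian concentration give
the following bounds.

\begin{lemma}[\citet{gordon,davidson}]\label{gordon}
Let $G$ be an $\ell\times D$ standard Gaussian matrix with $\ell\le D$, let
$T$ be a subset of the unit ball of $\R^D$, and let $x>0$. Each of the
following holds with probability at least $1-e^{-x^2/2}$:
\begin{itemize}
\item $\sup_{v\in T}\|Gv\|\le\sqrt\ell+\omega(T)+x$;
\item $\inf_{v\in T}\|Gv\|\ge\sqrt{\ell-1}-\omega(T)-x$, if $T$ consists of
unit vectors;
\item $\min_{\|z\|=1}\|G\T z\|\ge\sqrt D-\sqrt\ell-x$;
\item $\min_{\|z\|=1}\|G\T z\|_1\ge\sqrt{2/\pi}\,D-\sqrt{D\ell}-x\sqrt D$.
\end{itemize}
\end{lemma}

We use three consequences, all with $\ell\to\infty$. First, $D=25\ell$
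independent standard Gaussian vectors $g_j\in\R^\ell$ satisfy w.h.p.
\begin{equation}\label{l1}
\sum_{j=1}^D|\langle g_j,z\rangle|\ge\frac D2\|z\|\quad
\text{for all }z\in\R^\ell.
\end{equation}
Equivalently, the sums $\sum_ja_jg_j$ with $|a_j|\le1$ cover the ball of
radius $D/2$, a fact that goes back to \citet{kashin}.

Next, let $P$ be the orthogonal projection onto a uniformly random
$\ell$-dimensional subspace of $\R^m$. We may take this subspace to be the
row space of an $\ell\times m$ Gaussian matrix $G$. Then $\|Pv\|$ lies
between $\|Gv\|/s_{\max}(G)$ and $\|Gv\|/s_{\min}(G)$. If $T$ consists of
unit vectors and $\omega(T)\le\sqrt\ell/4$, we obtain w.h.p.
\begin{equation}\label{plow}
\|Pv\|\ge\tfrac16\sqrt{\ell/m}\quad\text{for all }v\in T.
\end{equation}
If $T$ lies in the unit ball and $\omega(T)\le\sqrt\ell$, then with
probability at least $1-2e^{-\ell/2}$
\begin{equation}\label{pup}
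\|Pv\|\le6\sqrt{\ell/m}\quad\text{for all }v\in T.
\end{equation}
Here we take $x=\sqrt\ell$ if $\ell\le m/16$, and otherwise the bound is
trivial.

\begin{lemma}[\citet{szarek,rv}; see also \citet{wei}]\label{singular}
With probability at least $1-Ce^{-ci}$, the $i$th smallest singular value
of an $m\times m$ standard Gaussian matrix lies between $ci/\sqrt m$ and
$Ci/\sqrt m$. If $a>b$, then with probability at least $1-Ce^{-c(a-b)}$ the
smallest singular value of an $a\times b$ standard Gaussian matrix is at
least $c(a-b)/\sqrt a$.
\end{lemma}

\begin{lemma}[\citet{zhang}; equation (1.2) of \citet{bellec}]\label{zhang}
Let $p\in\R^a$ be nondecreasing with $p_a-p_1\le1$, and let $\hat p$ be the
projection of $p+\sigma g$ onto the nondecreasing vectors. Then
\[
\E\|\hat p-p\|^2\le C\bigl(\sigma^2\log(ea)+a^{1/3}\sigma^{4/3}\bigr).
\]
\end{lemma}

\section{Learning curve of the hard margin solution}\label{curve}

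We view a candidate solution as a perturbation of the true scores. In
Section~\ref{prel} we bound the increase in $\|\w\|$ that a perturbation
causes, and in Section~\ref{marginsec} the increase in the margin that it
can bring. The two are balanced in Section~\ref{errorsec}. Informally, at
$m=n$ a perturbation of size $\rho$ increases the margin by a fraction
$\rho^{4/7}$ and the norm by a fraction $m\rho^3$, and these agree at
$\rho=m^{-7/17}$. In all lemmas of this section, $m\to\infty$.

\subsection{Preliminaries}\label{prel}

Choose coordinates in which $\w_*$ is the first basis vector, and write
$X\T=(t,Z)$. Then $t_1<\cdots<t_m$ are Gaussian order statistics, and $Z$
is an independent $m\times(n-1)$ standard Gaussian matrix. A vector
$\w=a(1,u)$ with $a>0$ has predicted scores $a(t+Zu)$ and error
$\arctan(\|u\|)/\pi$. We call $\|u\|$ its \emph{slope}, and give slope
$\infty$ to all other nonzero vectors. The angle to $\w_*$ is continuous
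away from the origin. Therefore, if a convex set avoids the origin,
contains a vector of slope less than $\theta$ and contains none of slope
exactly $\theta$, then all its vectors have slope less than $\theta$. We
refer to this as the \emph{continuity argument}.

Let $Q=\Phi^{-1}$ be the standard normal quantile function, and put
\[
q_i=Q\Bigl(\frac i{m+1}\Bigr),\qquad\gamma=\frac{\sqrt{2\pi}}{m+1}.
\]
We use the standard representation $\Phi(t_i)=S_i/S_{m+1}$, where
$S_i=E_1+\cdots+E_i$ and $(E_i)_{i\in\mathbb Z}$ are independent
exponential variables with mean one.

\begin{lemma}\label{order}
There is an absolute constant $\beta>0$ such that w.h.p.\ the following
hold.
\begin{itemize}
\item[(a)] $\max_i|t_i|\le2\sqrt{\log m}$, $\sum_it_i^4\le4m$ and
$\|t-q\|\le C\log^{3/2}m$.
\item[(b)] There is a vector $e$ with $\nm e\le C/m$ such that
$(t+e)_{i+1}-(t+e)_i\ge3\gamma$ for $(1-2\beta)m\le i<m$.
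\end{itemize}
\end{lemma}

\begin{proof}
The first two claims of (a) follow from a union bound and the law of large
numbers. By Bernstein's inequality, w.h.p.\
$|\Phi(t_i)-i/(m+1)|\le C\sqrt{i\log m}/m$ for all
$\log^2m\le i\le(m+1)/2$. Since $Q'(x)\le C/\min(x,1-x)$, this gives
$(t_i-q_i)^2\le C(\log m)/i$. The upper half is symmetric, and each of the
remaining $O(\log^2m)$ indices contributes $O(\log m)$. Summing proves (a).

For (b), choose $\beta<1/6$ with $Q'(1-3\beta)\ge12\sqrt{2\pi}$. W.h.p.\
$S_{m+1}\le2(m+1)$ and $\Phi(t_i)\ge1-3\beta$ for all $i\ge(1-2\beta)m$.
For these indices $t_{i+1}-t_i\ge6\gamma E_{i+1}$. Let
\[
W_i=\sup_{j\ge0}\sum_{h=i-j+1}^i\bigl(\tfrac12-E_h\bigr)
\]
be the stationary waiting times of \citet{lindley}. They satisfy
$W_{i+1}-W_i\ge\frac12-E_{i+1}$, so $e=6\gamma W$ gives the required
increments. Each $W_i$ is the supremum of a random walk with negative drift
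and steps bounded above, and thus has an exponential tail. By the ergodic
theorem, $\sum_{i=1}^mW_i^2\le Cm$ w.h.p.
\end{proof}

The perturbations that preserve the order form the convex set
\[
K=\{v\in\R^m:\gap(t+v)\ge0\},
\]
which contains the origin. For $\rho>0$ let
$T_\rho=\{v/(\rho\sqrt m):v\in K,\ \nm v\le\rho\}$. We bound the width of
this set through its connection with least squares estimation, which was
developed by \citet{chatterjee}.

\begin{lemma}\label{width}
If Lemma~\ref{order}(a) holds, then
$\omega(T_\rho)^2\le C(1/\rho+\log^2m)$ for every $\rho>0$.
\end{lemma}

\begin{proof}
For an integer $j$, let $I_j=\{i:j\le t_i<j+1\}$ and $m_j=|I_j|$. At most
$C\log m$ of these blocks are nonempty, and H\"older's inequality gives
\[
\sum_jm_j^{1/3}\le\Bigl(\sum_jm_j(1+j^4)\Bigr)^{1/3}
\Bigl(\sum_j(1+j^4)^{-1/2}\Bigr)^{2/3}\le Cm^{1/3}.
\]
Let $f_j(\sigma)$ be the maximum of $\langle g,v\rangle-\|v\|^2/(2\sigma)$
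over those $v\in\R^{I_j}$ for which $t+v$ is nondecreasing on $I_j$. The
unique maximizer $v_\sigma$ is the vector $\hat p-p$ of Lemma~\ref{zhang},
with $p$ the restriction of $t$ to $I_j$. We have $f_j(0+)=0$ and, by the
envelope theorem, $f_j'(\sigma)=\|v_\sigma\|^2/(2\sigma^2)$. Integration
gives $\E f_j(\sigma)\le C(\sigma\log m+(m_j\sigma)^{1/3})$. Put
$H=\rho\sqrt m$. Summing over the blocks, we get for every $\sigma>0$
\[
H\omega(T_\rho)\le\frac{H^2}{2\sigma}+C\sigma\log^2m+C(m\sigma)^{1/3}.
\]
Take $\sigma=H/\sqrt\Lambda$ with $\Lambda=1/\rho+\log^2m$. Then
$(m\sigma)^{1/3}=H\rho^{-2/3}\Lambda^{-1/6}$, and all three terms are
$O(H\sqrt\Lambda)$.
\end{proof}

For the rest of this subsection assume $n/2\le m\le500n$, and put
\[
k=m-n+1,
\]
which may be negative. Let $\nu_1^2\le\cdots\le\nu_m^2$ be the eigenvalues
of $ZZ\T$. By rotation invariance, the eigenvectors $\xi_1,\ldots,\xi_m$ can
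be chosen to form a uniformly random orthonormal basis, independent of $t$
and of the eigenvalues. Let $P_\ell$ be the projection onto the span of the
first $\ell$ of them. For any given $\ell\ge\max(|k|,\log m)$, w.h.p.
\begin{align}
\nu_\ell&\le C\ell/\sqrt m,\label{nuup}\\
\nu_i&\ge c(i+|k|)/\sqrt m\quad
\text{for all $i>k$ with $i+|k|\ge\log m$}.\label{nulow}
\end{align}
Indeed, adding or deleting $|k|$ columns turns $Z$ into a square Gaussian
matrix. Its singular values $s_1\le\cdots\le s_m$ satisfy
$s_{i-|k|}\le\nu_i\le s_{i+|k|}$ whenever these indices are in range. The
first part of Lemma~\ref{singular} gives (\ref{nuup}) if $2\ell\le m$, and
otherwise we use $\|Z\|\le C\sqrt m$. With a union bound it also gives
(\ref{nulow}) for $i\ge2|k|$. For $i<2|k|$ we apply the second part to the
smallest nonzero singular value of $Z$.

\begin{lemma}\label{cost}
There is an absolute constant $A$ such that, for deterministic $\rho$ and
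$\ell$, each of the following holds w.h.p.
\begin{itemize}
\item[(a)] Suppose $\max(|k|,A/\rho,A\log^2m)\le\ell\le m$. Then every
$v\in K$ with $\nm v\ge\rho$ satisfies $\|P_\ell v\|\ge\sqrt\ell\,\nm v/6$.
If in addition $v=Zu$, then
\[
\|u\|\ge c\nm v\sqrt{m/\ell}.
\]
\item[(b)] Suppose $\max(k,0)\le\ell\le m/2$ and $\ell+|k|\ge\log m$. Let $v$
be a function of $t$ and $P_\ell$ with $P_\ell v=0$. Then $v=Zu$ for some
$u$ with
\[
\|u\|\le C\nm v\sqrt{m/(\ell+|k|)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For large $A$, Lemma~\ref{width} gives $\omega(T_\rho)\le\sqrt\ell/4$.
Since $K$ is convex and contains the origin, $v/\|v\|\in T_\rho$. The first
claim is thus (\ref{plow}), applied conditionally on $t$. The second
follows from $\|P_\ell Zu\|\le\nu_\ell\|u\|$ and (\ref{nuup}).

(b) The vector $v$ lies in the range of $Z$, and its shortest preimage has
$\|u\|^2=\sum_{i>\ell}\langle\xi_i,v\rangle^2/\nu_i^2$. Given $t$ and
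$P_\ell$, the vector $(\langle\xi_i,v\rangle)_{i>\ell}$ is distributed as
$\|v\|g/\|g\|$, with $g$ standard Gaussian in dimension $m-\ell$. By
Chebyshev's inequality, w.h.p.\ $\|g\|^2\ge m/4$ and
$\sum_{i>\ell}g_i^2/(i+|k|)^2\le2/(\ell+|k|)$. Now apply (\ref{nulow}).
\end{proof}

\subsection{Margin function}\label{marginsec}

\begin{definition}
The margin function of the training set is
\[
\mu(\rho)=\gamma^{-1}\max\{\gap(t+v):\nm v\le\rho\},\qquad\rho\ge0.
\]
\end{definition}

The function $\mu$ is positive and nondecreasing, and it is concave because
$\gap$ is concave. It depends only on $t$.

\begin{lemma}\label{margin}
W.h.p., for all $m^{-0.45}\le\rho\le1$,
\[
1+c\rho^{4/7}\le\mu(\rho)\le1+C\rho^{4/7}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{order} we may assume $\nm{t-q}\le\rho/2$. Put
$\tau_i=i/(m+1)-\frac12$. From $Q'=\sqrt{2\pi}\exp(Q^2/2)$ we obtain
\[
Q'(\tfrac12+\tau)\ge\sqrt{2\pi}(1+\pi\tau^2),\qquad
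Q(\tfrac12+\tau)\le\sqrt{2\pi}\,\tau(1+C\tau^2),
\]
the first for $|\tau|<\frac12$ and the second for $0\le\tau\le\frac14$.

For the lower bound, let $h=(\rho/12)^{2/7}$, and let $\chi$ be the odd
function that equals $(1-|\tau-1|)_+$ for $\tau\ge0$. The derivative of
\[
Q(\tfrac12+\tau)+\sqrt{2\pi}\,h^3\chi(\tau/h)
\]
is at least $\sqrt{2\pi}(1+h^2)$, since $\chi'(\tau/h)=1$ for $|\tau|<h$,
while $\pi\tau^2-h^2\ge h^2$ for $|\tau|\ge h$. The values of this function
at the points $\tau_i$ therefore form a vector $p$ with
$\gap(p)\ge\gamma(1+h^2)$. At most $5hm$ entries of $p$ differ from those of
$q$, each by at most $\sqrt{2\pi}h^3$. Hence
$\nm{p-q}\le6h^{7/2}=\rho/2$, and $\mu(\rho)\ge1+h^2$.

For the upper bound, let $h=\rho^{2/7}/4$, and suppose that
$\nm{p-t}\le\rho$ and $\gap(p)=\gamma(1+\eta)$. At least $hm/3$ indices
satisfy $h/2\le\tau_i\le h$. For each of them, with $i'=m+1-i$,
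\[
p_i-p_{i'}\ge2\sqrt{2\pi}\,\tau_i(1+\eta),\qquad
q_i-q_{i'}\le2\sqrt{2\pi}\,\tau_i(1+Ch^2).
\]
Thus $(p_i-q_i)^2+(p_{i'}-q_{i'})^2\ge h^2(\eta-Ch^2)_+^2/2$. Summing gives
\[
4\rho^2\ge\nm{p-q}^2\ge h^3(\eta-Ch^2)_+^2/6,
\]
so $\eta\le C\rho^{4/7}$.
\end{proof}

A perturbation that attains $\mu(\rho)$ may be expensive or impossible to
realize, because it has components along the first eigenvectors. The next
lemma removes these components without loss of margin. It does so by
adjusting the highest scores, where the examples lie far apart.

\begin{lemma}\label{tents}
There is an absolute constant $0<\alpha<1/2$ such that, if $\ell\to\infty$
and $\ell\le\alpha m$, then w.h.p.\ some function $v$ of $t$ and $P_\ell$
satisfies
\[
P_\ell v=0,\qquad\gap(t+v)\ge\gamma\mu(\alpha/\ell),\qquad\nm v\le C/\ell.
\]
\end{lemma}

\begin{proof}
It suffices to prove existence, since we may then take the shortest vector
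that satisfies the first two conditions. We can therefore assume that
$P_\ell$ projects onto the row space of an $\ell\times m$ standard Gaussian
matrix $G$ independent of $t$. The constants below do not depend on
$\alpha$. Let $v^0$, chosen as a function of $t$, attain $\mu(\alpha/\ell)$.
By Lemma~\ref{margin} and monotonicity, $\mu(\alpha/\ell)\le2$.

We first join $v^0$ to the vector $e$ of Lemma~\ref{order}(b). By
averaging, some index $i_0$ between $(1-2\beta)m$ and $(1-\beta)m$ has
$|v^0_{i_0}-e_{i_0}|\le C\nm{v^0-e}$. Define
\[
v^1_i=v^0_i\quad(i\le i_0),\qquad
v^1_i=e_i+v^0_{i_0}-e_{i_0}\quad(i\ge i_0).
\]
Then $\nm{v^1}\le C(\alpha/\ell+1/m)\le C\alpha/\ell$. The increments of
$t+v^1$ are at least $\gamma\mu(\alpha/\ell)$ before $i_0$, and at least
$3\gamma$ from $i_0$ on.

Let $D=25\ell$ and $b=\lfloor\beta m/(4D)\rfloor$. If $\alpha\le\beta/100$,
then $b\ge1$ and $b\asymp m/\ell$. Choose $D$ disjoint intervals of $2b+1$
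indices beyond $(1-\beta)m$. Let $h_j\in\R^m$ have the entries
$0,\gamma,\ldots,b\gamma,\ldots,\gamma,0$ on the $j$th interval and vanish
elsewhere. For any coefficients $|a_j|\le1$, the vector
$v=v^1+\sum_ja_jh_j$ has $\nm v\le C/\ell$. The increments of $t+v$ from
$i_0$ on are at least $2\gamma$, so $\gap(t+v)\ge\gamma\mu(\alpha/\ell)$.

The $h_j$ are orthogonal, with common norm
$\|h_1\|\asymp\gamma b^{3/2}\asymp\sqrt m\,\ell^{-3/2}$. Hence the vectors
$Gh_j/\|h_1\|$ are independent and standard Gaussian. By (\ref{l1}), the
sums $\sum_ja_jGh_j$ cover w.h.p.\ the ball of radius
$D\|h_1\|/2\ge c\sqrt{m/\ell}$. As $v^1$ is independent of $G$, w.h.p.
\[
\|Gv^1\|\le2\sqrt\ell\,\|v^1\|\le C\alpha\sqrt{m/\ell}.
\]
For small $\alpha$ we can thus choose the $a_j$ so that $Gv=0$.
\end{proof}

\subsection{Error computation}\label{errorsec}

We begin with a bound that does not use margin maximization.

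\begin{theorem}\label{consistent}
If $m\ge n+n^{1/3}$, then w.h.p.\ every consistent $\w$ has slope, and hence
error, at most $Cnm^{-1/2}(m-n)^{-3/2}$.
\end{theorem}

\begin{proof}
By the continuity argument it suffices to consider consistent vectors
$(1,u)$. For these $v=Zu$ belongs to $K$.

Suppose that $m\le500n$, and put $\rho=A/k$. Since $P_kv=0$,
Lemma~\ref{cost}(a) with $\ell=k$ shows that $\nm v<\rho$. Apply (\ref{pup})
to $T_\rho$ for each $\ell=\min(2^jk,m)$, $j\ge1$. By a union bound, w.h.p.\
$\|P_\ell v\|\le6\rho\sqrt\ell$ for all these $\ell$ and all such $v$. The
matrix $Z$ is injective, so grouping the indices into the ranges
$2^{j-1}k<i\le2^jk$ and using (\ref{nulow}) gives
\[
\|u\|^2=\sum_{i>k}\frac{\langle\xi_i,v\rangle^2}{\nu_i^2}
\le C\sum_{j\ge1}\frac{m}{(2^jk)^2}\,2^jk\rho^2\le\frac{Cm}{k^3}.
\]

Suppose next that $m>500n$. There are at least $m/5$ even indices $i$ in
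$[m/4,3m/4]$, and w.h.p.\ all of them satisfy $t_{i+1}-t_i\le CE_{i+1}/m$.
The number of them with $E_{i+1}\le500n/m$ is binomial with mean at least
$50n$. Thus w.h.p.\ we can select, using only $t$, a set of $D=25(n-1)$
disjoint adjacent pairs with $t_{i+1}-t_i\le Cn/m^2$. For the $j$th pair let
$g_j=(Z_i-Z_{i+1})/\sqrt2$, where $Z_i$ is the $i$th row of $Z$. These are
independent standard Gaussian vectors, and consistency implies
$\langle g_j,u\rangle\le Cn/m^2$. W.h.p.\ (\ref{l1}) holds and
$\|\sum_jg_j\|\le D/4$. Then $\sum_j\langle g_j,u\rangle_+\ge D\|u\|/8$ for
all $u$, and therefore $\|u\|\le Cn/m^2$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
W.h.p.\ the hard margin RankSVM satisfies
\[
\err(\hat\w)\asymp
\begin{cases}
(1-m/n)^{1/5}&\text{if }m\le n-n^{7/17},\\[2pt]
n^{-2/17}&\text{if }|m-n|\le n^{7/17},\\[2pt]
nm^{-1/2}(m-n)^{-3/2}&\text{if }m\ge n+n^{7/17}.
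\end{cases}
\]
\end{theorem}

\begin{proof}
Let $k=m-n+1$ and $L=m^{7/17}$. The normalized margin of $(1,u)$ is
\[
M(u)=\frac{\gap(t+Zu)}{\gamma\sqrt{1+\|u\|^2}}.
\]
We split into cases using a large constant $B_0$, fixed in Case~1, and a
small constant $\kappa$, fixed after Cases~1 and~2. In those two cases,
taking $\kappa$ small ensures that every $\ell$ we use is at most $\alpha m$
and every radius and slope is at most one. Since $7/17<0.45$,
Lemma~\ref{margin} applies to radii of order $1/L$ and larger.

\medskip\noindent
\emph{Case 1: $B_0L\le k\le\kappa m$.}
Theorem~\ref{consistent} gives the upper bound, and shows that $\hat\w$ is a
positive multiple of some $(1,\hat u)$. Put $\rho=\alpha/(2k)$.
Lemmas~\ref{tents} and~\ref{cost}(b) with $\ell=k$ give a vector $u$ with
$\|u\|^2\le Cm/k^3$ and $\gap(t+Zu)\ge\gamma\mu(2\rho)$. As
$0<\mu(2\rho)\le2$,
\[
M(u)\ge\mu(2\rho)-Cm/k^3.
\]
By Lemma~\ref{margin} there is a constant $B>1$ with
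$\mu(B/L)-\mu(1/L)\ge L^{-4/7}$. Since $2\rho\le1/L$ and $\mu$ is concave,
\[
\mu(2\rho)-\mu(\rho)\ge\frac{\rho L^{3/7}}B=\frac{\alpha m}{2BkL^2}.
\]
For large $B_0$ this exceeds $Cm/k^3$. Hence $M(\hat u)\ge M(u)>\mu(\rho)$,
which forces $\nm{Z\hat u}>\rho$. Lemma~\ref{cost}(a) with $\ell\asymp k$ now
gives $\|\hat u\|\ge c\sqrt m\,k^{-3/2}$.

\medskip\noindent
\emph{Case 2: $-\kappa m\le k\le B_0L$.}
Put
\[
j=\max(-k,L),\qquad\theta=(j/m)^{1/5},\qquad
\rho=\theta^{7/2}=\theta\sqrt{j/m}.
\]
Then $\rho\ge1/L\ge1/j$, and we must show that the slope of $\hat\w$ is of
order $\theta$.

We first construct a vector with a large margin. Let $\delta\le1/B_0$ be a
small constant. If $k\le-L$, take $v$ attaining $\mu(\delta\rho)$ and apply
Lemma~\ref{cost}(b) with $\ell=0$. If $k>-L$, then $\rho=1/L$ and
$\theta=\sqrt mL^{-3/2}$, and we apply Lemmas~\ref{tents} and~\ref{cost}(b)
with $\ell=\lceil L/\delta\rceil$. In both cases we obtain, using
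Lemma~\ref{margin}, a vector $u^0$ with
\[
\|u^0\|\le C\delta\theta,\qquad
\gap(t+Zu^0)\ge\gamma(1+c\delta^{4/7}\theta^2),
\]
where $c$ and $C$ do not depend on $\delta$. For small $\delta$ it follows
that $\|u^0\|\le\theta$ and $M(u^0)\ge1+\varepsilon\theta^2$, with a constant
$\varepsilon>0$.

The set
\[
\mathcal W=\{\w\ne0:\gap(X\T\w)\ge(1+\varepsilon\theta^2)\gamma\|\w\|\}
\]
is convex and contains both $(1,u^0)$ and $\hat\w$. By Lemma~\ref{margin}
there is a constant $\delta'>0$ with
$\mu(\delta'\rho)<1+\varepsilon\theta^2$. Every $(1,u)\in\mathcal W$
therefore has $Zu\in K$ and $\nm{Zu}>\delta'\rho$. Since $1/\rho\le j$ and
$|k|\le B_0j$, Lemma~\ref{cost}(a) applies with radius $\delta'\rho$ and
$\ell\asymp j$. It gives
\begin{equation}\label{sandwich}
\delta'\rho<\nm{Zu}\le C\|u\|\sqrt{j/m}=C\rho\|u\|/\theta.
\end{equation}
In particular, every vector in $\mathcal W$ has slope at least $c\theta$. If
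$(1,u)\in\mathcal W$ had slope exactly $B\theta\le1$, then (\ref{sandwich})
and Lemma~\ref{margin} would give
\[
1\le M(u)\le\frac{\mu(CB\rho)}{\sqrt{1+B^2\theta^2}}
\le\frac{1+CB^{4/7}\theta^2}{1+B^2\theta^2/3}.
\]
This is false for a large constant $B$. By the continuity argument, the
slope of $\hat\w$ is less than $B\theta$.

\medskip\noindent
\emph{Case 3: $k\le-\kappa m$.}
Here the claimed order is constant. The vector $\hat\w$ lies in the span of
the differences $\x_i-\x_j$, which is a uniformly random subspace of
dimension $m-1\le n/(1+\kappa)$. The squared distance from $\w_*$ to this
subspace is w.h.p.\ at least $\kappa/2$. Hence $\err(\hat\w)\ge c$.

\medskip\noindent
\emph{Case 4: $k\ge\kappa m$.}
The claimed order is $n/m^2$, and Theorem~\ref{consistent} gives the upper
bound. For the lower bound we count linearly induced orderings, as in
\citet{cover}. By rotation invariance the distribution of the error does
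not depend on $\w_*$, so we may draw $\w_*$ uniformly from the sphere. Given
the unlabeled examples, $\hat\w$ is determined by the cell that contains
$\w_*$ in the arrangement of the $N$ hyperplanes $(\x_i-\x_j)^\perp$. There
are at most $2(eN/(n-1))^{n-1}$ cells, and a spherical cap of angular radius
$\phi\le\pi/2$ has measure at most $\phi^{n-1}/2$. With $\phi=(n-1)/(2eN)$,
the probability that $\angle(\hat\w,\w_*)\le\phi$ is thus at most
$2^{-(n-1)}$.
\end{proof}

Together, the two theorems show that for $m\ge n+n^{7/17}$ the maximum
margin solution has the same order of error as the worst consistent vector.

The count in Case~4 also shows what is lost by rounding the scores. Let
$m\ge2n$, and suppose that fixed thresholds reduce the scores to $r$ levels.
After stereographic projection of $\w_*$, the labels are determined by the
signs of fewer than $mr$ quadratic polynomials in $n-1$ variables. These
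have at most $(8emr/(n-1))^{n-1}$ strict sign patterns \citep{warren}. For
uniform $\w_*$, any method that returns a linear function then has error at
least $cn/(mr)$ w.h.p. The rate $n/m^2$ therefore requires $r$ of order $m$,
which is the case addressed by the algorithm of \citet{airola}.

\section{Effect of regularization}\label{reg}

The training set is separable and free of noise, so one might expect the
hard margin solution to be the right choice. The next result shows that it
is not. At $m=n$ the bound is $O(n^{-1/4}\log n)$, compared with $n^{-2/17}$
in Theorem~\ref{main}.

\begin{theorem}\label{soft}
Let $n/2\le m\le2n$ and $\lambda=m^{-3/2}$. Then w.h.p.
\[
\err(\w_\lambda)\le C\Bigl(\sqrt{|m-n|/n}+n^{-1/4}\log n\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\ell=|k|+\lceil\sqrt m\log^2m\rceil$ and $\rho=\ell/m$. We show that the
slope of $\w_\lambda$ is less than $B\sqrt\rho$ for a large constant $B$. We
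may assume $B\sqrt\rho\le1$, since otherwise the theorem is trivial. The
constants below do not depend on $B$.

For independent standard normal variables $\zeta,\zeta'$ and $a\ge0$, let
\[
F(a)=\E(1-a|\zeta-\zeta'|)_+\asymp1/(1+a).
\]
A minimizer $a_0$ of $F(a)+\lambda a^2$ satisfies $a_0\asymp\sqrt m$. The
variable $R(a_0t)$ is a $U$-statistic with mean $F(a_0)$. Its kernel lies in
$[0,1]$, and the conditional mean of the kernel given one argument is at
most $C/a_0$. Its variance is therefore $O(1/(ma_0^2)+1/m^2)=O(1/m^2)$.
Hence w.h.p.\ the convex set
\[
\mathcal W=\{\w:J(\w)\le F(a_0)+\lambda a_0^2+(\log m)/m\}
\]
contains $a_0\w_*$, and so also $\w_\lambda$. On this set
$J\le C/\sqrt m$, so it avoids the origin. By the continuity argument, it
suffices to rule out a vector $a(1,u)\in\mathcal W$ with $a>0$ and
$\|u\|=B\sqrt\rho$. Suppose there is one, and write $v=Zu$ and $p=t+v$.

First we show that $a\asymp\sqrt m$. The bound $\lambda a^2\le C/\sqrt m$
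gives $a\le C\sqrt m$. W.h.p.\ $\|t\|$ and $\|Z\|$ are $O(\sqrt m)$, so
$\nm p\le C$, and half of the entries of $ap$ lie in an interval of length
$Ca$. Cut this interval into $O(1+a)$ pieces of length at most $1/2$. Each
pair of entries in a common piece has hinge loss at least $1/2$. Thus
$R(ap)\ge c/(1+a)-C/m$, which implies $a\ge c\sqrt m$.

Next we bound the risk from below. Let $p^\uparrow$ be $p$ sorted into
increasing order, and let $Y(p)=\sum_{i<j}(p_i-p_j)_+$. Since
$(1+z)_+\ge(1-|z|)_++z_+$ for all $z$,
\[
R(ap)\ge R(ap^\uparrow)+aY(p)/N.
\]
A subgradient of $R$ at $aq$ has entries $(c_i-d_i)/N$, where $c_i$ and $d_i$
are the frequencies of \citet{joachims06} and \citet{airola}. Here they
count the entries of $q$ in $(q_i,q_i+1/a)$ and in $(q_i-1/a,q_i)$. The
empirical distribution function of $q$ is within $O(1/m)$ of $\Phi$, so
$|c_i-d_i|\le C(m/a^2+1)\le C$. For the same reason $R(aq)=F(a)+O(1/m)$, as
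the kernel defining $F$ has total variation two in each argument. Sorting
does not increase the distance to an increasing vector. Convexity of $R$
therefore gives
\[
R(ap^\uparrow)\ge F(a)-C/m-C\nm{p-q}/\sqrt m.
\]
On the other hand, membership in $\mathcal W$ and the choice of $a_0$ give
\[
R(ap)+\lambda a^2\|u\|^2\le F(a)+(\log m)/m.
\]
We combine the last three displays and multiply by $\sqrt m$. Since
$\nm{t-q}\le\rho$ by Lemma~\ref{order}, we obtain
$Y(p)/m+\|u\|^2\le C_*(\nm v+\rho)$ for an absolute constant $C_*$. If
$B^2\ge2C_*$, this forces $\nm v\ge\rho$, and so
\begin{equation}\label{basic}
Y(t+v)/m+\|u\|^2\le2C_*\nm v.
\end{equation}

Finally we extend Lemma~\ref{cost}(a) to such perturbations. Put
$H=\rho\sqrt m\ge\log^2m$. The function $Y$ is convex and $Y(t)=0$, so by
(\ref{basic}) the vector $v/\|v\|$ belongs to
\[
T=\{v'/H:\|v'\|=H,\ Y(t+v')\le2C_*\ell\}.
\]
This set depends only on $t$. Let $v'/H\in T$ and $p'=t+v'$. The entries of
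$p'$ lie in an interval of length $3H$. For a real $z$, let $2s(z)$ be the
size of the symmetric difference of the equally large sets $\{i:p'_i>z\}$
and $\{i:(p')^\uparrow_i>z\}$. The second set is a final segment of the
indices, so at least $s(z)^2$ pairs $i<j$ satisfy $p'_i>z\ge p'_j$. Hence
$\int s(z)^2\,dz\le Y(p')$, and by the Cauchy--Schwarz inequality
\[
\|p'-(p')^\uparrow\|_1=2\int s(z)\,dz\le C\sqrt{H\ell}.
\]
Moreover $((p')^\uparrow-t)/H\in T_\rho$. Lemma~\ref{width} and the bound
$\E\|g\|_\infty\le C\sqrt{\log m}$ now give
\[
\omega(T)\le C\sqrt{m/\ell+\log^2m}+C\sqrt{\ell(\log m)/H}=o(\sqrt\ell).
\]
By (\ref{plow}) and (\ref{nuup}), w.h.p.\ every such $u$ satisfies
\[
\sqrt\ell\,\nm v/6\le\|P_\ell Zu\|\le C\ell\|u\|/\sqrt m,
\]
that is, $\nm v\le C\sqrt\rho\,\|u\|$. With (\ref{basic}) this gives
$\|u\|\le C\sqrt\rho$, a contradiction for large $B$.
\end{proof}

For $n/2\le m\le n-\sqrt n\log^2n$ the bound is of order $(1-m/n)^{1/2}$,
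whereas the hard margin solution has error of order $(1-m/n)^{1/5}$. No
value of $\lambda$ does better in this range. Indeed, every $\w_\lambda$
lies in the random subspace of Case~3, whose distance from $\w_*$ is w.h.p.\
of order $(1-m/n)^{1/2}$.

\section{Conclusion}\label{conclusion}

We have determined the order of the test error of the hard margin linear
RankSVM on noiseless Gaussian data for every training set size. Near $m=n$
the error is governed by a bias that margin maximization itself creates,
and regularization reduces it by a power of $n$.

The results are asymptotic, and we have neither estimated the constants nor
tested the rates experimentally. They assume isotropic Gaussian features,
so they do not apply directly to the sparse Reuters data that suggested the
question. The exponent $4/7$ in Lemma~\ref{margin} comes from the quadratic
maximum of the score density, and we expect densities of other shapes to
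give other exponents. It also remains open whether some choice of $\lambda$
improves on the exponent $1/4$ at $m=n$.

\end{document}
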